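# Fixed Design Inequalities for Conditional Estimation from Dominated Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression theory conditions on the covariates and treats the responses as independent. In an autoregression the covariates are the responses, so this step seems unavailable. We show that it can be recovered, at a logarithmic cost, for procedures that ignore the time order of the data. Attach a response to each transition of a time homogeneous Markov chain. Suppose that the laws of the next state, given the current state and the response, lie below one measure of mass $\Lambda$. If an order free event has probability at most $\exp\{-(\sqrt u+4\sqrt{\Lambda\log(en)})^2\}$ under every fixed design with independent responses, then it has probability at most $e^{-u}$ under $n$ steps of the chain. No stationarity, mixing, recurrence or smoothness is assumed, the domination condition can be localized, and the order $\Lambda\log n$ is optimal. For bounded responses we derive finite sample guarantees for nearest neighbor forecasts with a learned metric, for least squares over convex classes, and for validation on a random hold-out sample.

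**Key Words:** Cross-Validation, Fixed Design, Markov Chain, Nearest Neighbor, Nonstationary Time Series, Permanent.

## 1 Introduction

The subject of this paper is nonparametric estimation of the transition law of a Markov chain from one path $X_0,\dots,X_n$. With independent pairs, the analysis of such estimators usually starts by conditioning on the covariates. The neighbors, the bandwidth and the metric then become constants, while the errors stay independent (e.g. Stone, 1977). For a chain, whether $X_t$ is a nearest neighbor of some point depends on later observations, and these depend on the response $X_{t+1}$. Conditioning on all the covariates leaves nothing random.

Yakowitz (1993) and Sancetta (2007) avoid the difficulty by fixing a ball in advance and waiting until it has been visited $m$ times. The selection is then predictable, and Harris recurrence can replace mixing. The price is that neither the radius nor the metric may be taken from the sample. Sancetta (2007, Section 4) discusses both choices. He expects many existing methods to remain valid for nonstationary chains, but notes that each would need its own justification.

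Our goal is one justification for a large class of methods. We condition on the covariates but forget their order. The unordered sample still contains every response, yet it says very little about which response belongs to which covariate. Theorem 6 makes this precise. Under a domination condition, every fixed design probability bound for an order free event holds for the chain, after an explicit change of the confidence level. The event can be arbitrarily complicated, and no entropy condition appears.

The theorem requires that the response leave some randomness in the next state. Corollary 9 removes this requirement for convex functions of bounded errors. In particular, Azuma's inequality holds, with an additive correction, for weights that depend on the whole unordered sample. Domination neither implies nor follows from Harris recurrence. Proposition 10 shows that Harris recurrence cannot replace it, and that the Markov property cannot be dropped.

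For a finite state space, a comparison of this kind follows from Whittle's (1955) formula for transition counts, at a cost of $\log n$ per state. Theorem 6 replaces the number of states by the mass of an envelope, which is finite for common models with continuous states. Neumann and Kreiss (1998) and Grama and Neumann (2006) approximate autoregression by regression asymptotically, under stationarity and smoothness. Bugni et al. (2026) give a transfer principle for nearest neighbors of independent observations. Without mixing conditions, results for particular statistics have been obtained by regeneration (Karlsen and Tjøstheim, 2001, Banerjee and Alquier, 2026) and by martingale methods (Delattre and Gaïffas, 2011).

Uniform martingale bounds are governed by sequential complexities (Rakhlin et al., 2015), which give nothing even for intervals. Haghtalab et al. (2021) and Block et al. (2024) overcome this under essentially our domination condition, for arbitrary adapted processes. Their bounds concern a function class that is fixed in advance and has limited complexity. Here the class, and indeed the whole procedure, may be built from the sample. At that level of generality the result is false for adapted processes.

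The proof bounds the likelihood of the unordered data by a permanent, applies Brègman's (1973) inequality, and integrates the result by counting the cycles of a random mapping. Permanents have been used for other unordered samples by Anari et al. (2021) and Han and Niles-Weed (2024). Rearranging the excursions of a chain is an idea from Diaconis and Freedman (1980).

Section 2 states the results and Section 3 applies them. Section 4 discusses their limits. Proofs are in the Appendix.

### 1.1 Common Time Series Models are Locally Dominated

Let $P$ be a transition kernel on $E$. We say that a nonempty set $B\subseteq E$ has *envelope mass* $\Lambda$ if some measure $\mu$ satisfies
$$\mu(E)=\Lambda<\infty,\qquad P(x,\cdot)\le\mu\quad\text{for all }x\in B .$$
Necessarily $\Lambda\ge1$. Nothing is required outside $B$.

**Example 1** *Let $X_{t+1}=h(X_t)+\sigma(X_t)e_{t+1}$, where the $e_t$ are iid with a bounded unimodal density $\phi$ whose mode is zero. If $h_1\le h\le h_2$ and $0<\sigma_1\le\sigma\le\sigma_2$ on $B$, then $B$ has envelope mass*
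$$\Lambda=\{\sigma_2+(h_2-h_1)\phi(0)\}/\sigma_1 .$$
*This is the integral of $z\mapsto\sup_{h_1\le a\le h_2}\phi((z-a)/\sigma_2)/\sigma_1$. First order threshold, ARCH, unit root and explosive models are included.*

**Example 2** *If $E=[0,1]^K$ and the transition density is at most $\Lambda$, then $E$ has envelope mass $\Lambda$. A state space with $L$ points has envelope mass $L$.*

## 2 Conditioning on the Design

Let $X$ be a time homogeneous Markov chain with kernel $P$ and any initial law. Spaces are standard Borel, and all sets, functions and rules are measurable. We write $Pf(x)=\int f(z)P(x,dz)$, and $\|\cdot\|$ is the Euclidean norm.

A *response* $Y_t$ is a fixed function of $X_t$, $X_{t+1}$ and, possibly, iid external noise. Let $q(x,\cdot)$ be the law of $Y_t$ given $X_t=x$. Let $P_y(x,\cdot)$ be the law of $X_{t+1}$ given $X_t=x$ and $Y_t=y$.

### 2.1 The Design

Fix $n$ and a set $B$ on which estimation takes place. Let $T_1<\dots<T_N$ be the times $t\in\{0,\dots,n-1\}$ with $X_t\in B$, and put $V_i=X_{T_i}$. Cut the path $(X_0,\dots,X_n)$ just after each of these times. This gives pieces $Z=(Z_1,\dots,Z_{N+1})$, where $Z_i$ ends at $V_i$ for $i\le N$. The attached responses are $Y=(Y_{T_1},\dots,Y_{T_N})$. When $B=E$, the pieces are the single observations and $N=n$.

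A *design* is any sequence $z=(z_1,\dots,z_{N+1})$, $N\ge1$, obtained by cutting a point of $E^{n+1}$ in this way. If $v_i$ is the last entry of $z_i$, the *fixed design law* of the responses is
$$\mathbb Q_z=q(v_1,\cdot)\otimes\dots\otimes q(v_N,\cdot).$$

**Definition 3** *A function $H(z;y_1,\dots,y_N)$ is order free if it is unchanged by permutations of the pairs $(z_i,y_i)$, $2\le i\le N$. An event is order free if its indicator is.*

An order free function may use $X_0$, $X_n$, the unordered pairs $(X_t,Y_t)$ with $X_t\in B$, and the unordered transitions $(X_t,X_{t+1})$ with $X_t\notin B$. It may also involve the true kernel. Unordered collections always retain multiplicities. Ties can be broken by appending iid uniform variables to the states, which does not change envelope masses.

### 2.2 The Transfer Inequality

**Condition 4** *There is a measure $\mu$ with $\mu(E)=\Lambda<\infty$ such that $P_y(x,\cdot)\le\mu$ for all $x\in B$ and all $y$.*

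**Remark 5** *Suppose $B$ has envelope mass $\Lambda_0$. By Bayes' rule, Condition 4 holds with $\Lambda=\Lambda_0/c$ for a discrete response whose nonzero conditional probabilities are at least $c$. It holds with $\Lambda=e\Lambda_0$ when $Y_t$ is $f(X_{t+1})\in[0,1]$ plus standard Laplace noise.*

Throughout,
$$\Delta=\Lambda\log(eN).$$

**Theorem 6** *Suppose Condition 4 holds.*

*i. Let $p\ge2$ be an integer, possibly depending on $N$, and put $p'=p/(p-1)$. If $H\ge0$ is order free and $\int H(z;y)^{p'}\,\mathbb Q_z(dy)\le1$ for every design $z$, then*
$$\mathbb E\left[H(Z;Y)\,e^{-p\Lambda-3\Delta};\,N\ge1\right]\le\Pr(N\ge1).$$

*ii. Let $u\ge0$. If $A$ is an order free event and*
$$\mathbb Q_z\{y:(z;y)\in A\}\le\exp\left\{-\left(\sqrt u+4\sqrt\Delta\right)^2\right\}$$
*for every design $z$, then*
$$\Pr\left(N\ge1,\ (Z;Y)\in A\right)\le e^{-u}\Pr(N\ge1).$$

**Remark 7** *The bound involves only $\Lambda$ and the observed number of visits. It is the same for positive recurrent, null recurrent and transient chains. As $u/\Delta\to\infty$, the ratio of the two exponents in part ii tends to one, so sharp exponential constants are preserved.*

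### 2.3 Bounded Real Valued Responses

If the response is the next state and has a continuous law, Condition 4 fails. So does the conclusion, because the observed responses coincide with observed states. For convex functions of the errors this obstruction disappears.

**Condition 8** *$B$ has envelope mass $\Lambda$. The errors are $\xi_i=g(V_i,X_{T_i+1})$, where $g$ is fixed, $|g|\le1$, and $\int g(x,z)P(x,dz)=0$ for $x\in B$.*

The main case is $g(x,z)=f(z)-Pf(x)$ with $0\le f\le1$. Let $\varepsilon$ be a vector of $N$ independent fair signs.

**Corollary 9** *Suppose Condition 8 holds. Let $\Phi(z;y)$ be order free and convex in $y\in[-1,1]^N$, with $\mathbb E e^{\theta\Phi(z;\varepsilon)}\le e^{\theta^2/2}$ for all designs $z$ and all $\theta\ge0$. Then, for $u\ge0$,*
$$\Pr\left(N\ge1,\ \Phi(Z;\xi)>\sqrt{2u}+8\sqrt\Delta\right)\le e^{-u}\Pr(N\ge1).$$
*In particular, if $w=w(z)\in\mathbb R^N$ and $\langle w(z),y\rangle$ is order free, then*
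$$\Pr\left(N\ge1,\ \sum_{i=1}^Nw_i\xi_i>\|w\|\left(\sqrt{2u}+8\sqrt\Delta\right)\right)\le e^{-u}\Pr(N\ge1).\tag{1}$$

For deterministic weights, Azuma's inequality has the threshold $\|w\|\sqrt{2u}$. Thus $8\|w\|\sqrt\Delta$ pays for any use of the unordered sample in choosing them.

### 2.4 Sharpness

**Proposition 10** *Take $B=E$. In each case below there is an order free event $A$ with the stated properties, where $\alpha=\sup_z\mathbb Q_z\{y:(z;y)\in A\}$.*

*i. If $4\le L\le\sqrt n$ and $L$ divides $n$, there is a chain satisfying Condition 4 with $\Lambda=L$ for which $\Pr(A)=1$ and $\alpha\le e^{-\Delta/8}$.*

*ii. There is a uniformly ergodic Feller chain on $[0,1]$, with fair binary responses, for which $\Pr(A)\to1$ and $\alpha\le2^{-n/3}$.*

*iii. For even $n$ there is a non-Markov process on $[0,2)$ for which $\Pr(A)\to1$ and $\alpha\le n2^{-n/10}$. Each of its responses is a fair sign given the past. Given the past and that sign, the next state has density at most $2$.*

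## 3 Applications

We consider nearest neighbor forecasting, least squares, and the choice of tuning parameters.

### 3.1 Sequential Forecasting by Nearest Neighbors

A nonstationary chain keeps entering new regions, so domination is imposed locally.

**Condition 11** *There are countably many sets $B_j$, each with envelope mass $\Lambda$, and no point belongs to more than $\kappa$ of them.*

Fix $f:E\to\mathbb R$ and put $F(s|x)=P(x,\{f\le s\})$. A *selection rule* gives a set $I\subseteq\{0,\dots,n-1\}$ such that membership of $t$ is a function of $X_t$, $X_n$ and the unordered states. An example is the set of $m$ nearest neighbors of $X_n$, where both $m$ and the metric are computed from the unordered states in any way. The forecast is
$$\hat F_n(s)=\frac1{|I|}\sum_{t\in I}1\{f(X_{t+1})\le s\}.$$
For $0<\eta<1$, put $\ell=\Lambda\log(en)+\log(\kappa/\eta)$. Below, $C$ denotes an absolute constant.

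**Corollary 12** *Suppose Condition 11 holds, and fix a selection rule. With probability at least $1-\eta$, if $I\neq\emptyset$ and the selected states all lie in one $B_j$, then*
$$\sup_s\left|\hat F_n(s)-\frac1{|I|}\sum_{t\in I}F(s|X_t)\right|\le C\sqrt{\frac\ell{|I|}} .$$

Now fix $m\le n$ and a metric $d$. Let $\hat F_t$ be the $m$ nearest neighbor forecast made at $X_t$ from $X_0,\dots,X_t$. Let $M_n(r)$ be the least number of sets of diameter at most $r$ that cover $X_0,\dots,X_n$.

**Corollary 13** *Suppose Condition 11 holds and every closed ball of radius $r_0$ lies in some $B_j$. Suppose $\sup_s|F(s|x)-F(s|x')|\le\omega(r)$ whenever $d(x,x')\le r$. With probability at least $1-\eta$, for all $0<r\le r_0$,*
$$\frac1n\sum_{t=m}^n\sup_s\left|\hat F_t(s)-F(s|X_t)\right|\le\omega(r)+\frac{mM_n(r)}n+C\sqrt{\frac\ell m}.$$

**Example 14** *Consider a random walk whose increments have mean zero, finite variance and a density as in Example 1. Take $f(x)=x$, $B_j=[j,j+2)$, $r_0=1/2$ and $\omega(r)=\phi(0)r$. Since $M_n(r)=O_p(\sqrt n/r)$, the average error tends to zero in probability if $m/\log n\to\infty$ and $m/\sqrt n\to0$. The random walk is excluded from the quantile forecasting result of Sancetta (2007, Corollary 28) by a tightness condition.*

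### 3.2 Conditional Least Squares

Let $0\le f\le1$ and $h=(Pf(V_i))_{i\le N}$. Let $\mathcal C\subseteq\mathbb R^N$ be a closed convex set containing $h$. It may depend on the design, provided the permutations in Definition 3 merely permute its coordinates. Let $\hat h$ be the projection of $(f(X_{T_i+1}))_{i\le N}$ on $\mathcal C$. The fixed design complexity is
$$\mathcal R(r)=\mathbb E_\varepsilon\sup\{\langle\varepsilon,v\rangle:h+v\in\mathcal C,\ \|v\|\le r\}.$$

**Corollary 15** *Suppose $B$ has envelope mass $\Lambda$. Let $r_*>0$ be an order free function of the design with $\mathcal R(r_*)\le r_*^2$. With probability at least $1-e^{-u}$, if $N\ge1$ then*
$$\|\hat h-h\|\le r_*+2\sqrt{2u}+16\sqrt\Delta .$$

Here $r_*$ is the usual critical radius, evaluated at the realized design. Up to constants, dependence adds $\Lambda\log(eN)/N$ to the bound on the mean squared error.

### 3.3 Choosing the Neighbors and the Metric by Validation

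Hold out each transition that starts in $B$ independently, with a fixed probability. Build candidates $\hat h_1,\dots,\hat h_J$ for $Pf$, where $0\le f\le1$, from the unordered remaining transitions and the unordered states. The algorithms are arbitrary. For instance, they may learn a metric from the training responses.

Let $\hat\jmath$ minimize the squared prediction error on the $N$ held out transitions. Let $\|\cdot\|_N$ be the root mean square over their starting points.

**Corollary 16** *Suppose $B$ has envelope mass $\Lambda$. With probability at least $1-e^{-u}$, if $N\ge1$ then*
$$\|\hat h_{\hat\jmath}-Pf\|_N\le\min_{j\le J}\|\hat h_j-Pf\|_N+\frac{2\sqrt{2(u+\log J)}+16\sqrt{\Lambda\log(eN)}}{\sqrt N}.$$

No gap separates training from validation. A held out response typically appears in the training set, as the covariate of the next pair. The corollary limits what any order free algorithm can gain from this. Earlier justifications of ordinary cross-validation for autoregressions are asymptotic and assume stationarity (Burman and Nolan, 1992, Bergmeir et al., 2018).

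## 4 Discussion

### 4.1 High Order Chains

For a chain of order $K>1$ with continuous observations, consecutive windows of length $K$ overlap. The unordered windows then reveal the time order, so a result of the present generality cannot hold for all of them together. The nonoverlapping windows form a first order chain. The results apply to that chain whenever the joint law of the next $K$ observations is dominated.

### 4.2 Final Remarks

Theorem 6 transfers small probabilities. Its logarithmic cost is harmless in bounds that already involve a union over polynomially many events, but it does not give limit laws or exact confidence levels. Corollaries 15 and 16 measure loss at observed covariates. Loss under an invariant measure would require information on how the chain explores the state space. Finally, the applications use bounded errors, so unbounded errors must first be truncated.

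## A Proofs

### A.1 Proof of Theorem 6

We need four lemmata. For a $k\times k$ matrix $a$, the permanent is $\operatorname{per}a=\sum_\sigma\prod_ia_{i\sigma(i)}$, summed over bijections from rows to columns. Brègman (1973) proved that a zero-one matrix with positive column sums $d_j$ satisfies $\operatorname{per}a\le\prod_j(d_j!)^{1/d_j}$. The first lemma is a convenient extension to fractional entries (see Soules, 2003, for sharper ones).

**Lemma 17** *If $a$ is $k\times k$ with entries in $[0,1]$, and $\lambda=2+\log k$, then*
$$\operatorname{per}a\le e^{-k}\prod_j\Big(\lambda+\sum_ia_{ij}\Big).$$

**Proof.** For $1\le d\le k$, put $x=(1+\tfrac12\log d)/d\in[0,1]$. Since $d!\le e\sqrt d\,(d/e)^d$ and $e^x\le1+2x$,
$$(d!)^{1/d}\le(d/e)e^x\le(d+\lambda)/e.$$
This proves the claim for zero-one matrices, the case of a zero column being trivial. In general, replace the entries by independent Bernoulli variables with means $a_{ij}$. Both sides are affine in each entry, so taking expectations gives the result. ■

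The next lemma splits this product into factors that involve disjoint sets of rows. For a set $I$ of rows and an integer $p\ge2$, define
$$G_I=\prod_j\Big(\lambda+p+p\sum_{i\in I}a_{ij}\Big).$$

**Lemma 18** *Assign the rows independently and uniformly to classes $I_1,\dots,I_p$. Then*
$$\prod_j\Big(\lambda+\sum_ia_{ij}\Big)\le\mathbb E\prod_{l=1}^pG_{I_l}^{1/p}.$$

**Proof.** Fix $j$ and $l$. Put $s=\lambda/p$ and $S=\sum_{i\in I_l}a_{ij}$, and let $S_{-i}$ be this sum with row $i$ omitted. By independence and $a_{ij}\le1$,
$$1=\mathbb E\frac s{s+S}+\sum_i\frac{a_{ij}}p\,\mathbb E\frac1{s+a_{ij}+S_{-i}}\ge(s+\mathbb ES)\,\mathbb E\frac1{s+1+S}.$$
Jensen's inequality gives $\mathbb E\log(s+1+S)\ge\log(s+\mathbb ES)$. Adding $\log p$,
$$\mathbb E\log(\lambda+p+pS)\ge\log\Big(\lambda+\sum_ia_{ij}\Big).$$
Sum over $j$, average over $l$, and apply Jensen's inequality to the exponential. ■

For the next two lemmata, consider a chain with responses that satisfies Condition 4 on its whole state space. It starts at a fixed point $z_1$ and makes $k$ transitions. Choose a jointly measurable density $\rho(x,y,\cdot)\in[0,1]$ of $P_y(x,\cdot)$ with respect to $\mu$. Define
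$$a_{ij}=\rho(z_i,y_i,z_j),\qquad1\le i\le k,\quad2\le j\le k+1,$$
and
$$\nu(dz,dy)=\prod_{j=2}^{k+1}\mu(dz_j)\prod_{i=1}^kq(z_i,dy_i).$$
The path and its responses have density $\prod_{i=1}^ka_{i,i+1}$ with respect to $\nu$.

**Lemma 19** *For $I\subseteq\{1,\dots,k\}$, put $W_I=(\lambda+p)\Lambda+p|I|$. Then*
$$\int G_I\,d\nu\le W_I^k\,(ek)^{\Lambda-1}.$$

**Proof.** Expand $G_I$ as a sum over maps $\varphi:\{2,\dots,k+1\}\to I\cup\{*\}$. The factor belonging to $j$ is $\lambda+p$ if $\varphi(j)=*$, and $p\,a_{\varphi(j),j}$ otherwise. In the second case call $\varphi(j)$ the parent of $j$. Let $c(\varphi)$ be the number of cycles of $\varphi$, including fixed points.

In each cycle, bound one entry $a_{\varphi(j),j}$ by $1$ and delete the corresponding edge. What remains is a forest on $\{1,\dots,k+1\}$. Integrate the variables of each vertex after those of all its children. When vertex $j$ is reached, $y_j$ occurs in no remaining factor, so it integrates out.

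If $j$ has a parent, it then contributes $\int a_{\varphi(j),j}\,\mu(dz_j)=1$. A root $j\ge2$ contributes $\Lambda$. Vertex $1$ contributes $1$, because $z_1$ is fixed. Restoring the constants $p$ and $\lambda+p$, we get
$$\int G_I\,d\nu\le W_I^k\,\mathbb E\Lambda^{c(\varphi)}.$$
Here the $\varphi(j)$ are independent. Each takes a given value in $I$ with probability $p/W_I$, and the value $*$ with the remaining probability.

If $I$ is empty there are no cycles. Otherwise there are at most $|I|^r/r$ possible cycles of length $r$, and each occurs with probability at most $|I|^{-r}$. Write $\Lambda^{c(\varphi)}$ as the sum of $(\Lambda-1)^{|\Gamma|}$ over all sets $\Gamma$ of cycles of $\varphi$. Distinct cycles of a map are disjoint, and disjoint cycles occur independently. Hence, with $\gamma$ ranging over the possible cycles,
$$\mathbb E\Lambda^{c(\varphi)}\le\prod_\gamma\{1+(\Lambda-1)\Pr(\gamma\text{ occurs})\}\le\exp\Big\{(\Lambda-1)\sum_{r=1}^k\frac1r\Big\}\le(ek)^{\Lambda-1}.\qquad■$$

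**Lemma 20** *Let $H\ge0$ be invariant under permutations of $(z_i,y_i)$, $2\le i\le k$, and suppose $\int H^{p'}d\mathbb Q_z\le1$ for all $z$. Then*
$$\mathbb EH\le\frac{\exp\{\Lambda(p+3+2\log k)\}}{e\sqrt{2\pi k}}.$$

**Proof.** Both $H$ and $\nu$ are invariant under these $(k-1)!$ permutations. The permutations send $\prod_ia_{i,i+1}$ to distinct terms of $\operatorname{per}a$. Averaging over them, and then using Lemmata 17 and 18,
$$\mathbb EH\le\frac1{(k-1)!}\int H\operatorname{per}a\,d\nu\le\frac{e^{-k}}{(k-1)!}\max_{I_1,\dots,I_p}\int H\prod_{l=1}^pG_{I_l}^{1/p}\,d\nu.\tag{2}$$
The maximum is over partitions of the rows into $p$ classes, which may be empty.

Fix a partition. For fixed $z$, the factor $G_{I_l}$ depends only on the responses indexed by $I_l$. These factors are therefore independent under $\mathbb Q_z$, and Hölder's inequality gives
$$\int H\prod_lG_{I_l}^{1/p}d\mathbb Q_z\le\Big(\int\prod_lG_{I_l}\,d\mathbb Q_z\Big)^{1/p}=\prod_l\Big(\int G_{I_l}\,d\mathbb Q_z\Big)^{1/p}.$$
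Integrate over $z$, apply Hölder's inequality with $p$ equal exponents, and use Lemma 19. The last integral in (2) is at most
$$\prod_l\Big(\int G_{I_l}\,d\nu\Big)^{1/p}\le(ek)^{\Lambda-1}\prod_lW_{I_l}^{k/p}.$$
The arithmetic mean of the $W_{I_l}$ is $k+(\lambda+p)\Lambda$, so
$$\prod_lW_{I_l}^{k/p}\le\{k+(\lambda+p)\Lambda\}^k\le k^ke^{(\lambda+p)\Lambda}.$$
Substitute in (2), and use $k^ke^{-k}/(k-1)!\le k/\sqrt{2\pi k}$ and $\lambda=2+\log k$. ■

**Proof of Theorem 6.** We apply Lemma 20 to a chain whose states are pieces of the path, that is, elements of $\bigcup_{l=1}^nE^l$. Let $K(x,\cdot)$ be the law of the path started at $x$ and stopped as soon as it is in $B$ or has $n$ entries. The starting point counts as an entry.

Given a piece with last entry $v$, draw its response $y$ from $q(v,\cdot)$. Draw the next piece from $P_y(v,\cdot)K$ if $v\in B$, and from $\mu K/\Lambda$ otherwise. All these laws lie below $\mu K$, which has mass $\Lambda$.

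Condition on $N\ge1$ and $Z_1=z_1$. By the strong Markov property, the chain of pieces reproduces $X$ and its responses in $B$, up to the end of the first piece that does not end in $B$.

Fix $k\ge1$. Given pieces $z_1,\dots,z_{k+1}$, shorten the last one, if necessary, so that the total length is $n+1$. If this is possible and yields a design with $k$ visits, let $H_k$ be the value of $H$ there. Otherwise put $H_k=0$. Then $H_k$ satisfies the hypotheses of Lemma 20, and on the chain of pieces it equals $H(Z;Y)1\{N=k\}$. Since $\Lambda\ge1$,
$$\mathbb E\left[H(Z;Y)e^{-p\Lambda-3\Delta}1\{N=k\}\,\middle|\,Z_1=z_1\right]\le\frac{k^{-\Lambda}}{e\sqrt{2\pi k}}\le\frac{k^{-3/2}}{e\sqrt{2\pi}}.$$
The sum over $k$ is less than one. Integrating over $z_1$ proves part i.

For part ii, put $b=(\sqrt u+4\sqrt\Delta)^2$ and $p=\lceil\sqrt{b/\Lambda}\,\rceil\ge4$. Since $\Lambda\le\Delta$,
$$\frac b{p'}-p\Lambda-3\Delta\ge\left(\sqrt b-\sqrt\Lambda\right)^2-2\Lambda-3\Delta\ge\left(\sqrt u+3\sqrt\Delta\right)^2-5\Delta\ge u.\tag{3}$$
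Apply part i to $H=e^{b/p'}1_A$. ■

### A.2 Proof of Corollaries

**Proof of Corollary 9.** Put $g(x,\cdot)=0$ for $x\notin B$. Given the path, draw independent signs $Y_t$ with means $g(X_t,X_{t+1})$. Then $q(x,\{\pm1\})=1/2$ and, for $x\in B$,
$$P_{\pm1}(x,dz)=\{1\pm g(x,z)\}P(x,dz)\le2\mu(dz).$$
Thus Condition 4 holds with mass $2\Lambda$.

Choose $b$ and $p$ as in (3), with $2\Lambda$ and $2\Delta$ in place of $\Lambda$ and $\Delta$. Put $\tau=\sqrt{2b}=\sqrt{2u}+8\sqrt\Delta$. The function $H=\exp\{(\tau\Phi-b)/p'\}$ satisfies the hypothesis of Theorem 6.i. It is convex in $y$, so $H(Z;\xi)\le\mathbb E[H(Z;Y)|X]$. On $\{\Phi(Z;\xi)>\tau\}$ we have $H(Z;\xi)\ge e^{b/p'}$. The first claim now follows from Theorem 6.i and (3).

For (1), take $\Phi=\langle w,y\rangle/\|w\|$, with $\Phi=0$ when $w=0$, and use $\cosh x\le e^{x^2/2}$. ■

**Proof of Corollary 12.** Fix $j$, and let $\mu_j$ dominate the transitions from $B_j$. Using quantiles of the image of $\mu_j$ under $f$, choose at most $\Lambda n$ real numbers such that each complementary open interval has mass at most $1/n$.

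By monotonicity, the supremum in the statement exceeds the largest discrepancy at these numbers and their left limits by at most $1/n$. Counting both signs, at most $4\Lambda n$ fixed functions $g$ are involved.

Apply (1) to each of them, with $B=B_j$, $w_i=1\{T_i\in I\}$ and $u=\log(4\Lambda\kappa n^2/\eta)$. The states $X_0,\dots,X_{n-1}$ meet at most $\kappa n$ of the sets $B_j$. Hence the factors $\Pr(N\ge1)$ sum over $j$ to at most $\kappa n$, and the total failure probability is at most $\eta$. If the selected states lie in $B_j$, then $\|w\|^2=|I|$. Dividing by $|I|$ gives the claim. ■

**Proof of Corollary 13.** Apply Corollary 12 at each time $t\le n$, with $\eta/n$ in place of $\eta$. This changes only $C$. If $X_t$ has $m$ predecessors within distance $r$, the error at time $t$ is at most $\omega(r)+C\sqrt{\ell/m}$. In a set of diameter at most $r$, only the first $m$ visits can lack such predecessors. So there are at most $mM_n(r)$ other times, each with error at most one. ■

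**Proof of Corollary 15.** We use the following fact. If $\psi$ is convex and $1$-Lipschitz on $[0,1]^N$ and its arguments are independent, then $\mathbb Ee^{\theta(\psi-\mathbb E\psi)}\le e^{\theta^2/2}$ for $\theta\ge0$ (Boucheron et al., 2013, proofs of Theorems 6.7 and 6.10).

Put $\tau=\sqrt{2u}+8\sqrt\Delta$ and $r=r_*+2\tau$, and let
$$S(y)=\sup\{\langle y,v\rangle:h+v\in\mathcal C,\ \|v\|\le r\}.$$
After rescaling the cube, the fact shows that $\Phi=(S-\mathcal R(r))/(2r)$ satisfies the hypotheses of Corollary 9. Convexity of $\mathcal C$ gives $\mathcal R(r)\le(r/r_*)\mathcal R(r_*)\le rr_*$. Hence $S(\xi)\le rr_*+2r\tau=r^2$, except with probability $e^{-u}$.

The projection satisfies $\|\hat h-h\|^2\le\langle\xi,\hat h-h\rangle$. If $\|\hat h-h\|>r$, scaling $\hat h-h$ to length $r$ would give $S(\xi)>r^2$. ■

**Proof of Corollary 16.** Append to each state an iid hold-out indicator, and cut the path at visits to $B\times\{1\}$. This set has envelope mass $\Lambda$. The candidates are order free functions of the design. So is the smallest index $j_*$ minimizing $\delta_j=\|\hat h_j-Pf\|_N$.

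Apply (1) to the $J$ weight vectors $(\hat h_j(V_i)-\hat h_{j_*}(V_i))_{i\le N}$, and put $\tau=\sqrt{2(u+\log J)}+8\sqrt\Delta$. Except with probability $e^{-u}$, the definition of $\hat\jmath$ gives
$$\delta_{\hat\jmath}^2-\delta_{j_*}^2\le\frac2N\sum_i\xi_i\{\hat h_{\hat\jmath}(V_i)-\hat h_{j_*}(V_i)\}\le\frac{2\tau}{\sqrt N}(\delta_{\hat\jmath}+\delta_{j_*}).$$
Therefore $\delta_{\hat\jmath}\le\delta_{j_*}+2\tau/\sqrt N$. ■

### A.3 Proof of Proposition 10

**Part i.** Let the $X_t$ be iid uniform on $L$ points, let $Y_t=X_{t+1}$, and let $\mu$ be counting measure. Let $A$ say that the unordered responses equal the unordered states $X_1,\dots,X_n$. Then $\Pr(A)=1$. Under a fixed design, $A$ prescribes one value of a uniform multinomial vector. By Stirling's bounds and $4\le L\le\sqrt n$,
$$\alpha\le\frac{n!}{\{(n/L)!\}^LL^n}\le e\sqrt n\Big(\frac L{2\pi n}\Big)^{L/2}\le(en)^{-L/8}.$$

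**Part ii.** Let $X_0$ be uniform on $[0,1]$ and let $Y_t$ be fair on $\{0,1\}$. With probability $1/2$ put $X_{t+1}=(X_t+Y_t)/2$. Otherwise draw $X_{t+1}$ uniformly. The kernel is Feller and dominates half of Lebesgue measure, so it is uniformly ergodic.

Call $t<n$ informative if exactly one of $X_t/2$ and $(X_t+1)/2$ occurs in the sample. Almost surely, these are exactly the times at which the first kind of transition was used. Let $A$ say that there are at least $n/3$ informative times, and that $(X_t+Y_t)/2$ occurs in the sample for each of them. Then $\Pr(A)\to1$. Under any fixed design, $A$ is empty or prescribes at least $n/3$ fair responses.

**Part iii.** Write $n=2l$. Let $X_0,\dots,X_l$ be iid uniform on $[0,1)$. For $t<l$, let $Y_t$ be the sign of $X_{t+1}-1/2$. Let later responses be independent fair signs.

Divide $[0,1)$ into $l$ equal cells. Give each cell the response of its first visit before time $l$, or $+1$ if there is none. For each cell $c$, take the left or right half of $1+c$ according to this sign. Draw $X_{l+1},\dots,X_n$ independently and uniformly from the union of these halves. The stated density bound holds.

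Call $c$ good if it contains exactly one of $X_0,\dots,X_{n-1}$ and $1+c$ contains a state. The cell indices of the observations are independent and uniform, and changing one alters the number of good cells by at most two. The fraction of good cells therefore converges in probability to its limiting mean $e^{-1}(1-e^{-1})>1/5$.

Let $A$ say that at least $l/5$ cells are good and that, in all but at most one of them, the response agrees with the half containing the smallest state in $1+c$. The exception allows for $X_l$. Then $\Pr(A)\to1$, while $\alpha\le(l+1)2^{-l/5}\le n2^{-n/10}$. ■
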